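\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\re}{{\mathbb R}}
\newcommand{\co}{{\mathbb C}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\ba}{{\boldsymbol a}}
\newcommand{\bb}{{\boldsymbol b}}
\newcommand{\bc}{{\boldsymbol c}}
\newcommand{\be}{{\boldsymbol e}}
\newcommand{\bn}{{\boldsymbol n}}
\newcommand{\bp}{{\boldsymbol p}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bz}{{\boldsymbol z}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem*{probNL}{Problem NL}
\newtheorem*{probNV}{Problem NV}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\title{Nonreal spectrum maximizing products\\
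and the limits of invariant elliptic polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invariant elliptic polytopes are used to compute the joint spectral radius of
real matrices when a spectrum maximizing product (s.m.p.) is nonreal, that is,
has a nonreal leading eigenvalue. Mejstrik and Protasov noticed that such
products rarely have more than one factor, and gave an example of length two
with singular $3\times3$ matrices. We prove that if a family of $m$ real
$3\times3$ matrices has a unique s.m.p.\ and this product is nonreal, then no
factor is repeated. So its length is at most~$m$, and this bound is attained
for every~$m$. If such a product is nonsingular and has at least two factors,
then no invariant elliptic polytope exists. Families with a nonreal s.m.p.\ of
length $n\ge2$ form a null set in dimension three, while in each dimension
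$d\ge4$ every such length occurs on an open set of pairs. Finally, for
Gaussian families with fixed $m,d\ge2$, the probability that there is no
invariant elliptic polytope with at most $N$ vertices is at least $c/N$.
Hence the least number of vertices has infinite expectation.

\medskip
\noindent\textbf{AMS 2020} \emph{Mathematical Subject classification:
15A60, 15A18, 52A21, 39A30}
\end{abstract}

\section{Introduction}

The joint spectral radius of a family $\cA=\{A_1,\dots,A_m\}$ of real
$d\times d$ matrices is
$$
\rho(\cA)\ =\ \lim_{k\to\infty}\ \max_{i_1,\dots,i_k}\
\|A_{i_k}\cdots A_{i_1}\|^{1/k}.
$$
We assume throughout that it is positive. Its exact value is usually certified
by two objects: a product of the matrices, which gives a lower bound, and an
invariant convex body, which gives the same bound from above. When the product
has a nonreal leading eigenvalue, Mejstrik and Protasov~\cite{MP} build the
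body from ellipses. We study which products can appear in this situation, when
the body exists, and how many ellipses it needs.

\begin{defi}
The convex hull $K$ of $N$ possibly degenerate ellipses
$\{\ba\cos t+\bb\sin t\mid t\in\re\}$ in $\re^d$ is an elliptic polytope with
at most $N$ vertices. It is invariant for $\cA$ if it has nonempty interior
and $A_jK\subset\rho(\cA)K$ for all~$j$.
\end{defi}

Two products are regarded as different if their words of indices are
different. A product is \emph{primitive} if its word is not a power of a
shorter word. An eigenvalue of a matrix $M$ is \emph{leading} if its modulus
equals the spectral radius $\rho(M)$. The family is \emph{normalized} if
$\rho(\cA)=1$.

\begin{defi}
A primitive product $\Pi$ of length $n$ is a spectrum maximizing product
(s.m.p.) if $\rho(\Pi)=\rho(\cA)^n$. It is
\begin{itemize}
\item nonreal, if it has a nonreal leading eigenvalue;
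\item unique, if every s.m.p.\ is a cyclic permutation of $\Pi$;
\item dominant, if there is $q<1$ such that, after normalization, all products
other than powers of cyclic permutations of $\Pi$ have spectral radius at
most~$q$.
\end{itemize}
\end{defi}

\subsection{Motivation}

The experiments with the Invariant polytope algorithm
in~\cite[Section~10.3]{MP} led to two observations.

\subsubsection*{Observation 1. Nonreal products are short}

According to~\cite[Remark~10.1]{MP}, a nonreal s.m.p.\ with more than one
factor is rarely met. The example offered there~\cite[Example~A.1]{MP} is a
pair of singular $3\times3$ matrices, and the product has length two. For real
leading eigenvalues, in contrast, the length is unbounded already for pairs of
$2\times2$ matrices~\cite{LW}. One would therefore expect that the example
can be made longer, nonsingular, and stable under perturbations.

\subsubsection*{Observation 2. Some random families are hard}

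For a part of the randomly generated pairs, no invariant polytope was found
in reasonable time. Long s.m.p.s were suggested in~\cite{MP} as the cause.
It is natural to ask whether a better algorithm could avoid such failures, or
whether the polytopes themselves have to be large.

\subsection{The statement of the problem}

We refer to these two questions as Problem NL (\emph{nonreal leading
eigenvalue}) and Problem NV (\emph{number of vertices}).

\begin{probNL}
For given $d$ and $m$, how long can a unique nonreal s.m.p.\ be? Can such a
product be dominant, and can it be certified by an invariant elliptic polytope?
\end{probNL}

\begin{probNV}
For a random family in a fixed dimension, is the expected number of vertices
of the smallest invariant elliptic polytope finite?
\end{probNV}

Some condition like uniqueness is needed in Problem NL, since every primitive
product of orthogonal matrices is an s.m.p. The case $d=2$ is elementary. A
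nonreal s.m.p.\ of a normalized family has determinant~$1$, and each factor
has determinant of modulus at most~$1$. Hence each factor is itself an s.m.p.
For $d=3$ the third eigenvalue destroys this argument.

\subsection{Possible approaches and earlier work}

Guglielmi and Protasov~\cite{GP} proved that, for a product with a unique
simple leading eigenvalue, the Invariant polytope algorithm halts exactly when
the product is dominant. Dominant nonreal products are treated in~\cite{P},
where the irrational rotation in the leading plane is used to produce
ellipses. These works start from a given product and do not ask which
products are possible. That question has been studied for $2\times2$ matrices
by Bochi and Laskawiec~\cite{BL}, Laskawiec~\cite{L}, and Vladimirov~\cite{V},
with tools special to dimension two, such as trace identities. We know of no
earlier bound on the length of nonreal s.m.p.s in dimension three.

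Guglielmi, Wirth, and Zennaro~\cite{GWZ} conjectured that a family with an
s.m.p.\ and bounded normalized products has an invariant balanced complex
polytope. Jungers and Protasov~\cite{JP} gave counterexamples. We shall find a
class, defined by spectral conditions alone, in which \emph{no} family has
such a polytope.

Our approach is to compare the leading planes of the cyclic permutations of
the product. In $\re^3$ any two of them meet, and extremality forces their
Euclidean structures to agree along the intersection. This resembles
Kakutani's characterization of Euclidean spaces by projections of norm
one~\cite{K}, but here only finitely many planes are available. Concentric
discs in $\re^3$ also appear in the classification of semigroups with constant
spectral radius by Protasov and Voynov~\cite{PV}.

As for Problem NV, Lagarias and Wang~\cite{LW} obtained arbitrarily long
s.m.p.s from a slow rotation and a matrix of rank one. Ahmadi and
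Jungers~\cite{AJ} showed that the complexity of polyhedral and piecewise
quadratic Lyapunov functions has no bound in terms of $d$ and~$m$. These are
worst-case results. We use the mechanism of~\cite{LW} and estimate the
probability with which it operates.

\subsection{The main results and the structure of the paper}

Section~\ref{s.prelim} contains notation and an auxiliary lemma. In
Section~\ref{s.dom} we show that for $d\le3$ a dominant nonreal product has
length one.

Section~\ref{s.three} solves Problem NL for $d=3$. A unique nonreal s.m.p.\
has no repeated factors (Theorem~\ref{th.length}), so its length is at
most~$m$. This is sharp for every $m$ (Theorem~\ref{th.sharp}). If the product
is nonsingular and has length at least two, there is no invariant elliptic
polytope (Theorem~\ref{th.none}). For almost every family, all nonreal
s.m.p.s, unique or not, have length one (Theorem~\ref{th.null}). Thus, among
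pairs of $3\times3$ matrices with a unique s.m.p., the example of~\cite{MP}
cannot be made longer or stable, and it cannot be made nonsingular without
losing every invariant elliptic polytope.

In Section~\ref{s.four} we see that these restrictions disappear for $d\ge4$.
Every word of length at least two in which some letter occurs exactly once is
a dominant nonreal product on an open set of families, and these families have
invariant elliptic polytopes (Theorem~\ref{th.four}).

In Section~\ref{s.random} we answer Problem NV in the negative for Gaussian
families with any $d,m\ge2$. With probability at least $c(d,m)/N$, there is
neither an s.m.p.\ of length at most $N$ nor an invariant elliptic polytope
with at most $N$ vertices (Theorem~\ref{th.tail}). The proof of a lemma on
zeros is in the Appendix.

\section{Preliminary facts and notation}\label{s.prelim}

Vectors are written in bold. The symbol $|\cdot|$ stands for the Euclidean
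norm and for the operator norm it induces, and $R_\theta$ is the rotation of
$\re^2$ by the angle~$\theta$. An angle $\theta$ is called \emph{irrational}
if $\theta/\pi\notin\mathbb Q$.

We use three standard facts about a normalized family, see~\cite{J}. Every
product, and hence every limit of products, has spectral radius at most~$1$.
In any operator norm, there are products of each length whose norm is at
least~$1$. If the matrices have no common nontrivial invariant subspace, then
the set of products is bounded. Note also that a product of spectral
radius~$1$ is a power of an s.m.p.

For a product $\Pi=B_n\cdots B_1$ with $B_j\in\cA$, we put $B_{j+n}=B_j$ and
denote its cyclic permutations by
$$
\Pi_j\ =\ B_{j+n}\cdots B_{j+1},\qquad j\ge0 .
$$
They have the same characteristic polynomial and the same Jordan blocks for
nonzero eigenvalues.

Let $M$ be a real matrix whose only leading eigenvalues are two simple nonreal
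eigenvalues $e^{\pm i\theta}$. By the real Jordan form, there are a
$d\times2$ matrix $U$ and a $2\times d$ matrix $P$ such that
\begin{equation}\label{eq.frame}
PU=I,\qquad MU=UR_\theta,\qquad PM=R_\theta P .
\end{equation}
We call $(U,P)$ a \emph{frame} of $M$. The columns of $U$ are the real and
imaginary parts of a leading eigenvector, and $UP$ is the spectral projection
onto the leading plane. Since the eigenvalue is simple, a frame of $M$ extends
continuously to frames of $M'/\rho(M')$ for all $M'$ close to~$M$.

\begin{lma}\label{l.rot}
Let $\theta$ be irrational. Then, for every rotation $R$ of $\re^2$, the matrix
$URP$ is a limit of powers of~$M$. Moreover, for every $d\times d$ matrix~$Y$,
$$
|PYU|\ \le\ \sup_{k\ge1}\rho(YM^k).
$$
\end{lma}

\begin{proof}
We have $M^k-UR_{k\theta}P\to0$, and the rotations $R_{k\theta}$ are dense.
This gives the first claim. Take unit vectors $\ba,\bb$ with
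$PYU\bb=\sigma\ba$, where $\sigma=|PYU|$, and a rotation $R$ with $R\ba=\bb$.
Then $\sigma$ is an eigenvalue of $PYUR$. Hence $\rho(YURP)\ge\sigma$, and
$YURP$ is a limit of matrices~$YM^k$.
\end{proof}

\section{Dominant products}\label{s.dom}

We begin with an obstruction that holds in every dimension.

\begin{prop}\label{p.dom}
Let $\Pi$ be an s.m.p.\ of length $n\ge2$ of a normalized family in $\re^d$.
Suppose that its leading eigenvalues are semisimple and that their number,
counted with multiplicity, exceeds $d/2$. Then $\Pi$ is not dominant. If all
these eigenvalues are roots of unity, then $\Pi$ is not unique.
\end{prop}

\begin{proof}
Let $Q_j$ be the spectral projection of $\Pi_j$ corresponding to the leading
eigenvalues. The ranges of $Q_0$ and $Q_1$ have dimension greater than $d/2$,
so they contain a common vector $\bx\ne0$. Since $\Pi$ is primitive, the words
$\Pi_0$ and $\Pi_1$ differ. Therefore $X_k=\Pi_0^k\Pi_1^k$ is not a power of a
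cyclic permutation of~$\Pi$.

Let $k\to\infty$ along a sequence on which $\lambda^k\to1$ for every leading
eigenvalue~$\lambda$. Then $X_k\to Q_0Q_1$, and this matrix fixes~$\bx$. So
$\rho(X_k)\to1$, and $\Pi$ is not dominant. If $\lambda^k=1$ for some $k\ge1$
and all leading $\lambda$, then $X_k\bx=\bx$. In that case $X_k$ is a power of
another s.m.p.
\end{proof}

A real matrix of order $d\le3$ with a nonreal eigenvalue has simple spectrum.
This gives the following.

\begin{cor}\label{c.dom}
For $d\le3$, a dominant nonreal product has length one, and the nonreal
eigenvalues of a unique nonreal s.m.p.\ of length $n\ge2$ have irrational
arguments.
\end{cor}

\section{Problem NL in dimension three}\label{s.three}

In this section $d=3$. It is convenient to work with a condition that is
weaker than uniqueness.

\begin{defi}\label{d.rot}
An s.m.p.\ is rotating if it has length $n\ge2$, no s.m.p.\ is shorter, and it
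has a leading eigenvalue with an irrational argument.
\end{defi}

By Corollary~\ref{c.dom}, every unique nonreal s.m.p.\ of length $n\ge2$ is
rotating. No factor of a rotating s.m.p.\ is itself an s.m.p. So, after
normalization, $|\det B_j|\le\rho(B_j)^3<1$, and the real eigenvalue $\mu$ of
$\Pi$ satisfies $|\mu|=|\det\Pi|<1$.

\subsection{The leading planes}\label{ss.planes}

In this subsection the family is normalized, and $\Pi=B_n\cdots B_1$ is any
s.m.p.\ with eigenvalues $e^{\pm i\theta},\mu$, where $\theta$ is irrational
and $|\mu|<1$. Take a frame $(U_0,P_0)$ of $\Pi$ and define
$$
U_j=B_j\cdots B_1U_0,\qquad
P_j=R_{-k\theta}P_0B_{kn}\cdots B_{j+1}\quad(kn\ge j).
$$
By~\eqref{eq.frame}, $P_j$ does not depend on $k$, and
\begin{equation}\label{eq.cycle}
\begin{gathered}
P_jU_j=I,\qquad B_{j+1}U_j=U_{j+1},\qquad P_{j+1}B_{j+1}=P_j,\\
U_{j+n}=U_jR_\theta,\qquad P_{j+n}=R_{-\theta}P_j .
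\end{gathered}
\end{equation}
It follows that $(U_j,P_j)$ is a frame of $\Pi_j$. The \emph{leading plane}
$V_j=U_j\re^2$, the line $\ker P_j$, and the matrix $G_j=P_j^TP_j$ depend only
on $j$ modulo~$n$.

\begin{lma}\label{l.glue}
We have $|P_iU_j|\le1$ for all $i,j$. If $\bx\in V_i\cap V_j$, then
$|P_i\bx|=|P_j\bx|$. If, in addition, $V_i\ne V_j$, then $G_i\bx=G_j\bx$.
\end{lma}

\begin{proof}
Adding $n$ to $j$ does not change $|P_iU_j|$, so we may assume that $j\ge i$.
For $Y=B_j\cdots B_{i+1}$ we have $P_iU_j=P_iYU_i$. Lemma~\ref{l.rot} with
$M=\Pi_i$ gives the first claim.

Let $\bx=U_i\ba=U_j\bb$. Then $\ba=P_i\bx=P_iU_j\bb$ and
$\bb=P_j\bx=P_jU_i\ba$, whence $|\ba|=|\bb|$. If $|S|\le1$ and $|S\bb|=|\bb|$,
then $S^TS\bb=\bb$, because $I-S^TS$ is positive semidefinite. Applying this
to $P_iU_j$ and to $P_jU_i$, we obtain
$$
U_j^TP_i^T\ba=\bb,\qquad U_i^TP_j^T\bb=\ba .
$$
So the vector $G_i\bx-G_j\bx=P_i^T\ba-P_j^T\bb$ is annihilated by $U_i^T$ and
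by $U_j^T$. It is orthogonal to $V_i+V_j$, which is $\re^3$ when
$V_i\ne V_j$.
\end{proof}

\begin{lma}\label{l.distinct}
If $\Pi$ is rotating and $i\not\equiv j\pmod n$, then $V_i\ne V_j$ and
$\ker P_i\ne\ker P_j$.
\end{lma}

\begin{proof}
We may assume that $0<j-i<n$. Put $Y=B_j\cdots B_{i+1}$ and $S=P_iU_j$. If the
planes coincide, then $U_j=U_iS$. If the kernels coincide, then $P_i=SP_j$. In
both cases $S^{-1}=P_jU_i$. By Lemma~\ref{l.glue}, $S$ and $S^{-1}$ have norm
at most~$1$, so $S$ is orthogonal. Now $YU_i=U_iS$ in the first case and
$P_jY=SP_j$ in the second. Hence $\rho(Y)=1$, although $Y$ is shorter
than~$\Pi$. This is a contradiction.
\end{proof}

\subsection{The length of the product}

\begin{thm}\label{th.length}
Let $\Pi$ be an s.m.p.\ of a family of $m$ real $3\times3$ matrices. If $\Pi$
is unique and nonreal, or if it is rotating, then no factor occurs in $\Pi$
twice. In particular, its length is at most~$m$.
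\end{thm}

\begin{proof}
There is nothing to prove for $n=1$, so let $\Pi$ be rotating. Normalize the
family and suppose that $B_{i+1}=B_{j+1}=A$ with $i\not\equiv j\pmod n$. We
show that $\rho(A)\ge1$, which is impossible since $A$ is shorter than~$\Pi$.
By Lemma~\ref{l.distinct}, the planes $V_0,\dots,V_{n-1}$ are different. There
are two cases.

\smallskip
\emph{Case 1. All the planes contain a common line.} Let $\bx$ span this line.
Since $A\bx\in V_{i+1}\cap V_{j+1}$, we have $A\bx=c\bx$ for some real~$c$.
By~\eqref{eq.cycle} and Lemma~\ref{l.glue},
$$
|P_i\bx|\ =\ |P_{i+1}A\bx|\ =\ |c|\,|P_{i+1}\bx|\ =\ |c|\,|P_i\bx| .
$$
The map $P_i$ is injective on $V_i$. Hence $|c|=1$.

\smallskip
\emph{Case 2. There is no common line.} Then some three of the planes have
zero intersection. Their pairwise intersections are spanned by three vectors
that form a basis of~$\re^3$. Define a linear operator $G$ on this basis by
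$G\bx=G_l\bx$, where $V_l$ is either of the two chosen planes
containing~$\bx$. By Lemma~\ref{l.glue}, both choices give the same value.
Each chosen plane $V_l$ is spanned by two basis vectors, so $G=G_l$ on~$V_l$.

Any other plane $V_k$ meets the three chosen planes in three lines, which do
not all coincide. These lines span $V_k$, and $G=G_k$ on each of them by
Lemma~\ref{l.glue}. Thus $G=G_k$ on $V_k$ for every $k$, that is,
\begin{equation}\label{eq.G}
GU_k\ =\ P_k^TP_kU_k\ =\ P_k^T .
\end{equation}
The ranges of $P_0^T$ and $P_1^T$ are different planes, because
$\ker P_0\ne\ker P_1$. Hence $G$ is invertible. From~\eqref{eq.cycle}
and~\eqref{eq.G} we get
$$
A^TGA\,U_i\ =\ A^TGU_{i+1}\ =\ (P_{i+1}A)^T\ =\ P_i^T\ =\ GU_i ,
$$
and the same holds with $j$ in place of~$i$. Since $V_i+V_j=\re^3$, we conclude
that $A^TGA=G$. Therefore $|\det A|=1$ and $\rho(A)\ge1$.
\end{proof}

The real version of the Invariant polytope algorithm assumes that the leading
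eigenvalue is unique and simple. For a unique s.m.p.\ with a repeated factor,
this assumption now holds automatically.

\begin{cor}
If a unique s.m.p.\ of real $3\times3$ matrices has a repeated factor, then it
has exactly one leading eigenvalue, which is real and simple. For pairs, this
applies to every unique s.m.p.\ of length at least three.
\end{cor}

\begin{proof}
Normalize the family. By Theorem~\ref{th.length}, the leading eigenvalues
belong to $\{1,-1\}$. Suppose that there are at least two of them, counted
with multiplicity. By Proposition~\ref{p.dom}, they are not all semisimple.
Then the powers of $\Pi$ are unbounded, so the family has a common block
triangular form with diagonal blocks of orders one and two. Each factor of
$\Pi$ has spectral radius less than~$1$. Hence both diagonal blocks of $\Pi$
have determinant of modulus less than~$1$. This leaves room for only one
eigenvalue of modulus~$1$, a contradiction.
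\end{proof}

\subsection{The absence of invariant elliptic polytopes}

A product that is not dominant may still be certified by an invariant elliptic
polytope, as we shall see in Theorem~\ref{th.sharp}. For rotating products this
is possible only in the singular case.

\begin{thm}\label{th.none}
Let a family of real $3\times3$ matrices have a rotating s.m.p.\ $\Pi$, for
instance a unique nonreal s.m.p.\ of length at least two. If $\det\Pi\ne0$,
then the family has no invariant elliptic polytope.
\end{thm}

\begin{proof}
Normalize the family and suppose that $K={\rm co}\,\{E_1,\dots,E_N\}$ is
invariant. Put $r_j=\max_{\by\in K}|P_j\by|>0$. Since $P_j=P_{j+1}B_{j+1}$, we
have $r_j\le r_{j+1}$. The sequence $r_j$ is periodic, hence constant, and we
scale $K$ so that $r_j=1$. By Lemma~\ref{l.rot}, $U_jRP_jK\subset K$ for every
rotation~$R$. Consequently,
\begin{equation}\label{eq.sandwich}
C_j:=\{U_j\bc\mid|\bc|=1\}\ \subset\ K\ \subset\ \{\by\mid|P_j\by|\le1\}.
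\end{equation}

For a unit vector $\bc\in\re^2$, put $\bx(\bc)=U_0\bc$ and
$\bp(\bc)=P_0^T\bc$. The functional $(\bp(\bc),\cdot)$ is at most $1$ on $K$
and equals $1$ at $\bx(\bc)$. Call $\bc$ \emph{smooth} if no other linear
functional has these two properties. Call $\bc$ \emph{exposed} if $\bx(\bc)$
is the only point of $K$ at which this functional equals~$1$. We show that
both kinds of vectors are dense in the unit circle, and that this is
impossible for an elliptic polytope.

\smallskip
\emph{Step 1. A vector that is smooth and exposed.} By
Lemmas~\ref{l.glue} and~\ref{l.distinct}, there are unit vectors $\ba,\bb$ with
$U_0\ba=U_1\bb$ and $P_0^T\ba=P_1^T\bb$. Suppose that $(\bp,\cdot)\le1$ on $K$
with equality at $\bx(\ba)$. The left inclusion in~\eqref{eq.sandwich} gives
$U_0^T\bp=\ba$ and $U_1^T\bp=\bb$. Since $V_0+V_1=\re^3$, this
determines~$\bp$. So $\ba$ is smooth. If $\by\in K$ and $(\bp(\ba),\by)=1$,
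then the right inclusion gives $P_0\by=\ba$ and $P_1\by=\bb$. Since
$\ker P_0\cap\ker P_1=\{0\}$, this determines~$\by$. So $\ba$ is exposed.

\smallskip
\emph{Step 2. Density.} By~\eqref{eq.frame},
$$
\Pi\,\bx(\bc)=\bx(R_\theta\bc),\qquad \Pi^T\bp(R_\theta\bc)=\bp(\bc).
$$
Let $\bc$ be smooth, and let $(\bp,\cdot)\le1$ on $K$ with equality at
$\bx(R_\theta\bc)$. Then $(\Pi^T\bp,\cdot)\le1$ on $K$ with equality at
$\bx(\bc)$, so $\Pi^T\bp=\bp(\bc)$. As $\Pi$ is invertible,
$\bp=\bp(R_\theta\bc)$. Thus $R_\theta\bc$ is smooth.

Now let $R_\theta\bc$ be exposed, and let $\by\in K$ satisfy
$(\bp(\bc),\by)=1$. Then $\Pi\by\in K$ and $(\bp(R_\theta\bc),\Pi\by)=1$, so
$\Pi\by=\Pi\bx(\bc)$ and $\by=\bx(\bc)$. Thus $\bc$ is exposed.

It follows that, for all $k\ge0$, the vectors $R_{k\theta}\ba$ are smooth and
the vectors $R_{-k\theta}\ba$ are exposed. Both sequences are dense.

\smallskip
\emph{Step 3. The contradiction.} Each curve $E_l$ different from $C_0$ meets
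$C_0$ in finitely many points. Choose an exposed $\bc$ such that $\bx(\bc)$
lies on none of these curves. Then the maximum of $(\bp(\bc),\cdot)$ on each
of them is less than~$1$. Let $\bn$ be a unit normal to $V_0$. For all unit
$\bc'$ close to $\bc$ and small $t>0$, the functional given by
$\bp(\bc')+t\bn$ is still less than $1$ on these curves. On $C_0$ its maximum
is~$1$, attained at $\bx(\bc')$. So it is at most $1$ on $K$, and $\bc'$ is not
smooth. This contradicts Step~2.
\end{proof}

\begin{rmk}
The real part of a balanced complex polytope is an elliptic
polytope~\cite[Section~2]{MP}, and real matrices commute with taking the real
part. So the families of Theorem~\ref{th.none} have no full-dimensional
invariant balanced complex polytope either. Neither version of the algorithm
can produce an invariant body for them, whatever starting vertices and
inclusion test are used.
\end{rmk}

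\subsection{Generic families}

The next theorem explains Observation~1 in dimension three. It does not assume
uniqueness.

\begin{thm}\label{th.null}
For Lebesgue almost every family of $m$ real $3\times3$ matrices, every nonreal
s.m.p.\ has length one.
\end{thm}

\begin{proof}
Fix a primitive word $\Pi$ of length $n\ge2$. It contains at least two
different letters. It suffices to show that the Borel set of families for
which $\Pi$ is a nonreal s.m.p.\ is null. Let $e^{\pm i\theta},\mu$ be the
eigenvalues of $\Pi$ after normalization.

If $\theta/\pi$ is rational, then some power $\Pi^k$ has a multiple
eigenvalue. For each $k$ this is a polynomial equation on the family. It is
nontrivial, since it fails when all the matrices equal ${\rm diag}(1,2,3)$.
If $|\mu|=1$, then all normalized factors have determinant $\pm1$, so
$(\det A_k)^2=(\det A_l)^2$ for some $k\ne l$. Both cases give null sets.

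Let $Z$ consist of the remaining families, to which
Subsection~\ref{ss.planes} applies. Let $B_1$ be the letter $A_k$, and let it
occur $s$ times in $\Pi$, where $0<s<n$. Take a family in $Z$ and suppose that
it stays in $Z$ when $A_k$ is replaced by $tA_k$, $t>0$. The normalized
matrices $\Pi_0,\Pi_1$ do not change, while the normalized factor $B_1$ is
multiplied by $c=t^{1-s/n}$. So we may keep $U_0$ and $P_0$, and then $U_1$ and
$P_1$ become $cU_1$ and $c^{-1}P_1$. For a nonzero $\bx\in V_0\cap V_1$,
Lemma~\ref{l.glue} applied to both families yields
$$
|P_1\bx|\ =\ |P_0\bx|\ =\ c^{-1}|P_1\bx|\ >\ 0 .
$$
Hence $t=1$. Thus $Z$ meets every such ray in at most one point. By Fubini's
theorem, with polar coordinates for $A_k$, the set $Z$ is null.
\end{proof}

\subsection{The bound is sharp}

For $m=1$ the bound of Theorem~\ref{th.length} is attained trivially. The
following construction extends~\cite[Example~A.1]{MP}, which also consists of
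isometries between planes.

\begin{thm}\label{th.sharp}
For every $m\ge2$ and $\sigma\in[0,1)$, there are real $3\times3$ matrices
$A_1,\dots,A_m$ with singular values $1,1,\sigma$ for which $A_m\cdots A_1$ is
a unique nonreal s.m.p. This family has an invariant elliptic polytope if and
only if $\sigma=0$.
\end{thm}

\begin{proof}
Indices are taken modulo~$m$. Choose pairwise nonparallel unit vectors
$\by_1,\dots,\by_m$ orthogonal to $\be_1=(1,0,0)^T$. Let $F_j$ be the matrix
with columns $\be_1,\by_j$, let $V_j$ be its range, and let $\bn_j$ be a unit
normal to~$V_j$. For an irrational angle $\alpha$, put
$$
A_j\ =\ F_jR_\alpha F_{j-1}^T+\sigma\,\bn_j\bn_{j-1}^T .
$$
Then $|A_j\bx|\le|\bx|$. Equality holds exactly when $\bx\in V_{j-1}$, and in
that case $A_j\bx\in V_j$. The product $\Pi=A_m\cdots A_1$ has eigenvalues
$e^{\pm im\alpha}$ and $\sigma^m$. So $\rho(\cA)=1$ and $\Pi$ is a nonreal
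s.m.p.

Let $X$ be a product with $\rho(X)=1$. The powers of $X$ preserve the length
of a leading complex eigenvector. Being contractions, they preserve the
lengths of its real and imaginary parts too. Hence there is a real unit vector
that keeps length~$1$ when the factors of $X$ are applied one by one,
periodically.

Say that a \emph{break} occurs if $A_j$ is followed by $A_k$ with
$k\not\equiv j+1$. At a break the vector lies in $V_j\cap V_{k-1}$, so it
equals $\pm\be_1$. If there is a break, then by periodicity there is a next
one, after $s\ge1$ factors. These factors take $\pm\be_1$ to a vector with
first coordinate $\pm\cos s\alpha\ne\pm1$, which is impossible. Thus there are
no breaks, and $X$ is a power of a cyclic permutation of~$\Pi$.

If $\sigma=0$, then $A_j$ maps the unit ball onto the unit disc of $V_j$, and
the convex hull of these $m$ discs is invariant. If $\sigma>0$, apply
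Theorem~\ref{th.none}.
\end{proof}

\begin{ex}
Take $m=2$, $\sigma=1/5$, and $e^{i\alpha}=(3+4i)/5$. This number is not an
algebraic integer, so $\alpha$ is irrational. Multiplying by~$5$, we obtain
$$
A_1=\begin{pmatrix}3&-4&0\\0&0&1\\4&3&0\end{pmatrix},\qquad
A_2=\begin{pmatrix}3&0&-4\\4&0&3\\0&1&0\end{pmatrix}.
$$
The joint spectral radius is $5$. The unique s.m.p.\ is $A_2A_1$, with
eigenvalues $-7\pm24i$ and~$1$. The normalized matrices map the Euclidean ball
into itself, but there is no invariant elliptic polytope. If the two entries
equal to $1$ are replaced by $0$, then two circles suffice.
\end{ex}

\section{Problem NL in higher dimensions}\label{s.four}

In $\re^4$ two planes need not share a line, and the answer changes.

\begin{thm}\label{th.four}
Let $d\ge4$, and let $\Pi$ be a word of length $n\ge2$ in $m$ letters in which
some letter occurs exactly once. There is a nonempty open set of families of
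$m$ real $d\times d$ matrices for which $\Pi$ is a dominant nonreal product.
Each of these families has an invariant elliptic polytope.
\end{thm}

For pairs one can take $\Pi=A_2A_1^{n-1}$. So four is the least dimension in
which a pair can have a unique nonreal s.m.p.\ of any given length $n\ge3$.

\begin{proof}
After a cyclic permutation and renumbering, $\Pi=A_mW$, where $W$ is a word of
length $p=n-1$ in the first $m-1$ letters. Below, $X$ denotes a possibly empty
word in these letters, and $T_X=A_mX$.

\smallskip
\emph{Step 1. The initial family.} Identify $\re^4$ with $\co^2$ and extend
all operators by zero to $\re^d$. The group $SU(2)$ contains free groups of
every finite rank. Take free generators $H_1,\dots,H_{m-1}$, and let $H_X$ be
their product corresponding to~$X$. No nonidentity element of this group is
scalar, so each has only two eigenlines. Choose a unit vector $\bu\in\co^2$
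outside these countably many lines, and put $\bv=H_W\bu$. Then
$|\bv^*H_X\bu|<1$ for $X\ne W$. Take $\lambda\in(0,1)$ such that
$|\bv^*H_X\bu|\le\lambda^{p+1}$ for all $X\ne W$ of length at most~$p$, and
define
$$
A_k=\lambda H_k\quad(k<m),\qquad A_m=i\lambda^{-p}\,\bu\bv^* .
$$
The real operator $\Pi=i\,\bu\bu^*$ has simple eigenvalues $\pm i$, and its
other eigenvalues vanish. With $\re^2=\co$, a frame is given by $Uc=c\bu$ and
$P\bx=\bu^*\bx$. Consider the norm
\begin{equation}\label{eq.norm4}
\|\bx\|\ =\ |P\bx|+\lambda^{-p-1}|\bx-UP\bx| .
\end{equation}
Let $X\ne W$ have length $l$. Then
$|T_X\bu|=\lambda^{l-p}|\bv^*H_X\bu|\le\lambda$, both for $l\le p$ and for
$l>p$. Also $|T_X|\le\lambda^{-p}$, and the range of $T_X$ is $\co\bu$. Hence
$$
\|T_X\bx\|\ =\ |T_X\bx|\ \le\ \lambda|P\bx|+\lambda^{-p}|\bx-UP\bx|
\ =\ \lambda\|\bx\| .
$$

\emph{Step 2. Perturbation.} Fix $q\in(\lambda,1)$. Take any real family close
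to the initial one and divide it by $\rho(\Pi)^{1/n}$. Extend the frame
continuously and define the norm by~\eqref{eq.norm4}. In a sufficiently small
neighbourhood,
\begin{equation}\label{eq.pert}
|A_k|\le q\ \ (k<m),\qquad
|\Pi\bx|\le q|\bx|\ \ (\bx\in\ker P),\qquad
\|T_X\|\le q\ \ (X\ne W).
\end{equation}
The first two conditions hold by continuity. The first one implies the third
for all $X$ longer than a fixed constant, and the finitely many remaining $X$
are handled by continuity. By~\eqref{eq.frame} and the second condition,
$\|\Pi\|\le1$.

A product without $A_m$ has spectral radius at most~$q$. Any other product is,
after a cyclic permutation, a product of blocks $T_X$. Its spectral radius is
at most $q$ unless all the blocks equal $T_W=\Pi$.

\smallskip
\emph{Step 3. The elliptic polytope.} The unit ball $B$ of~\eqref{eq.norm4} is
the convex hull of the ellipse $C=\{U\bc\mid|\bc|=1\}$ and the ball
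$B_0=B\cap\ker P$. Choose a symmetric polytope $S$ with
$qB_0\subset S\subset B_0$ and put $K_0={\rm co}\,\{C,S\}$. Then
$qB\subset K_0\subset B$. By~\eqref{eq.pert}, $T_XK_0\subset K_0$ for
$X\ne W$. The same holds for $X=W$, because $\Pi C=C$ and $\Pi S\subset qB_0$.

Let $K$ be the convex hull of all the sets $XK_0$. Since $XK_0\subset K_0$ for
all long $X$, this is an elliptic polytope. We have $A_kK\subset K$ for $k<m$,
and $A_mK\subset K_0\subset K$. Thus $\rho(\cA)=\rho(\Pi)=1$, the polytope $K$
is invariant, and $\Pi$ is dominant by Step~2.
\end{proof}

\section{Problem NV}\label{s.random}

Let $\nu(\cA)$ be the least number of vertices of an invariant elliptic
polytope, and let $\ell(\cA)$ be the least length of an s.m.p. Each is set to
$+\infty$ if the corresponding object does not exist. Both numbers become
large when one matrix of a suitable family has a nonreal leading eigenvalue
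with argument close to $\pi/2$.

\begin{thm}\label{th.tail}
Let $d,m\ge2$, and let the entries of $A_1,\dots,A_m$ be independent standard
Gaussian variables. There is $c=c(d,m)>0$ such that, for every $N\ge1$,
$$
\mathbb P\,\bigl\{\,\nu(\cA)>N\ \text{ and }\ \ell(\cA)>N\,\bigr\}
\ \ge\ \frac cN\, .
$$
In particular, $\mathbb E\,\nu(\cA)=\mathbb E\,\ell(\cA)=+\infty$.
\end{thm}

We need a classical fact that goes back to P\'olya~\cite{Po}. Its proof is in
the Appendix.

\begin{lma}\label{l.zeros}
Let $f\not\equiv0$ be a real solution of a homogeneous linear differential
equation of order $r$ with constant real coefficients, whose characteristic
roots satisfy $|{\rm Im}\,\gamma|\le\beta$. If $T>0$ and $\beta T<\pi$, then
$f$ has at most $r-1$ zeros in $[0,T]$.
\end{lma}

\begin{proof}[Proof of Theorem~\ref{th.tail}]
\emph{Step 1. A neighbourhood.} Fix distinct $\mu_3,\dots,\mu_d\in(0,\frac12)$
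and consider the family
$$
A_1=R_{\pi/2}\oplus{\rm diag}(\mu_3,\dots,\mu_d),\qquad
A_2=\tfrac45\,\be_1(\be_1+\be_2)^T,\qquad A_j=0\quad(j>2),
$$
where $\be_1,\be_2$ are the first two basis vectors. Take the frame
$U=(\be_1,\be_2)$, $P=U^T$ of $A_1$ and the norm
$$
\|\bx\|\ =\ |P\bx|_1+|\bx-UP\bx| ,
$$
where $|\cdot|_1$ is the sum of the moduli of the coordinates. Then
$\|A_2\|=\frac45$, while $|PA_2U|=\frac45\sqrt2>1$.

The numbers $\nu$ and $\ell$ do not change when the family is multiplied by a
positive constant. Divide each nearby family by $\rho(A_1)$, and extend the
frame and the norm continuously. Write the rotation angle of $A_1$ as
$\theta=\frac\pi2+\eta$. In a small bounded neighbourhood $\Omega$ of the
initial family, we have $|\eta|\le\frac1{36}$ and
\begin{equation}\label{eq.nbhd}
\|A_j\|\le\tfrac9{10}\ \ (j\ge2),\qquad |PA_2U|>1,\qquad
|A_1\bx|\le|\bx|\ \ (\bx\in\ker P).
\end{equation}
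The other eigenvalues of $A_1$, still denoted by $\mu_s$, remain distinct and
lie in $(0,1)$. We claim that, for every family in $\Omega$ with
irrational~$\theta$,
\begin{equation}\label{eq.claim}
\ell(\cA)\ >\ \frac1{9|\eta|},\qquad
\nu(\cA)\ >\ \frac1{18\,d(d+1)\,|\eta|}\, .
\end{equation}

\emph{Step 2. Long runs are necessary.} By Lemma~\ref{l.rot}
and~\eqref{eq.nbhd}, some product $A_2A_1^k$ has spectral radius greater
than~$1$. Thus $\rho:=\rho(\cA)>1$. The rotation $R_{\pi/2}$ preserves
$|\cdot|_1$, so
$$
\|A_1^k\|\ \le\ |\cos k\eta|+|\sin k\eta|\ \le\ 1+k|\eta| .
$$
Put $k_0=\lfloor1/(9|\eta|)\rfloor\ge4$. For $k\le k_0$ and $j\ge2$ we get
$\|A_1^k\|\le\frac{10}9$ and $\|A_jA_1^k\|\le1$. Therefore every product of
norm greater than $\frac{10}9$ contains more than $k_0$ consecutive
factors~$A_1$. An s.m.p.\ has unbounded powers and contains a letter other
than $A_1$. So its length exceeds $k_0$, which proves the first inequality
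in~\eqref{eq.claim}.

\smallskip
\emph{Step 3. Each ellipse serves only a few steps of a run.} Let $K$ be an
invariant elliptic polytope generated by $L$ ellipses
$\{\ba_l\cos t+\bb_l\sin t\}$. Its support function $h$ is a norm, and
$$
h(\bp)^2=\max_{l\le L}q_l(\bp),\quad
q_l(\bp)=(\bp,\ba_l)^2+(\bp,\bb_l)^2,\qquad
h(A_j^T\bp)\le\rho\,h(\bp).
$$
For every $s$ there are a product $X$ of length $s$ and a vector $\bp\ne0$
with $h(X^T\bp)=\rho^sh(\bp)$. Along this trajectory each factor multiplies
$h$ by exactly~$\rho$. For large $s$, equivalence of norms gives
$\|X\|>\frac{10}9$, so $X$ contains $A_1^{k_0}$. Hence there is a vector $\bz$
such that
\begin{equation}\label{eq.run}
h\bigl((\rho^{-1}A_1^T)^k\bz\bigr)=1,\qquad k=0,\dots,k_0 .
\end{equation}
Expand $\bz=\sum_{j=1}^d\bz_j$ in eigenvectors of $A_1^T$. For integers
$t\ge0$ we have
$$
(\rho^{-1}A_1^T)^{4t}\bz\ =\ \bz(t):=\sum_{j=1}^de^{\gamma_jt}\bz_j ,
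$$
where $\gamma_{1,2}=-4\ln\rho\pm4i\eta$ and $\gamma_j=4\ln(\mu_j/\rho)$ for
$j\ge3$. The function $\bz(t)$ is real for real $t$ and tends to zero as
$t\to+\infty$. So $f_l(t)=q_l(\bz(t))-1$ is not identically zero. It is a
combination of exponentials with exponents $0$ and $\gamma_i+\gamma_j$. This
set is closed under conjugation and has at most $D+1$ elements, where
$D=d(d+1)/2$.

Apply Lemma~\ref{l.zeros} with $\beta=8|\eta|$ and $T=k_0/4$, noting that
$\beta T\le\frac29$. Each $f_l$ has at most $D$ zeros in $[0,T]$.
By~\eqref{eq.run}, every integer in this interval is a zero of some~$f_l$.
Therefore
$$
LD\ \ge\ \lfloor k_0/4\rfloor+1\ \ge\ \frac{k_0+1}4\ >\ \frac1{36|\eta|}\, ,
$$
which is the second inequality in~\eqref{eq.claim}.

\smallskip
\emph{Step 4. The probability.} The function $\eta$ is smooth on $\Omega$ and
vanishes at the initial family. Its gradient is nonzero, since the angle of
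the rotation block of $A_1$ can be varied freely. So the set
$\{|\eta|<\delta\}\cap\Omega$ has Lebesgue measure at least $c_1\delta$ for
some $c_1>0$ and all $\delta\in(0,1]$. The families with rational $\theta/\pi$
form a null set, and the Gaussian density is bounded below on~$\Omega$. It
remains to take $\delta=1/(18d(d+1)N)$ and use~\eqref{eq.claim}. The
expectations are infinite because $\sum_N c/N$ diverges.
\end{proof}

\begin{rmk}
Theorem~\ref{th.tail} concerns the size of the output. Any algorithm that
lists the vertices of an invariant elliptic polytope therefore has infinite
expected running time on Gaussian input. This remains true if the s.m.p.\ is
given and the inclusion of ellipses is tested at no cost. The proof uses only
that the $q_l$ are quadratic forms, so the bound also holds for convex hulls
of centred ellipsoids of any dimension.
\end{rmk}

\begin{rmk}
Two questions are left open. We do not prove an upper bound matching the order
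$1/N$ in Theorem~\ref{th.tail}. Also, Theorems~\ref{th.length}
and~\ref{th.none} do not cover a shortest nonreal s.m.p.\ of length at least
two whose angle is a rational multiple of~$\pi$. By Corollary~\ref{c.dom},
such a product is never unique in dimension three.
\end{rmk}

\appendix
\section{Appendix}

\subsection*{Proof of Lemma~\ref{l.zeros}}

Write $\partial=d/dt$. The differential operator is a product of factors
$\partial-a$ and $(\partial-a)^2+b^2$ with real $a$ and $0<b\le\beta$. A factor
of the second kind annihilates $w(t)=e^{at}\cos\bigl(b(t-T/2)\bigr)$, which is
positive on $[0,T]$. On this interval it equals
$(\partial-2a+w'/w)(\partial-w'/w)$. Hence the whole operator has the form
$(\partial-g_r)\cdots(\partial-g_1)$ with smooth real functions~$g_j$.

Put $f_0=f$ and $f_j=(\partial-g_j)f_{j-1}$. Then $f_r\equiv0$, while $f_0$ is
analytic and so does not vanish identically on $[0,T]$. Let $s\le r-1$ be the
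last index with $f_s\not\equiv0$ on $[0,T]$. The function $f_s$ solves a
homogeneous equation of the first order, so it has no zeros. By Rolle's
theorem applied to $f_{j-1}\exp(-\int g_j)$, there is a zero of $f_j$ between
any two zeros of $f_{j-1}$. Thus $f$ has at most $s$ zeros. \qed

\end{document}
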